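# Linearizing Data Re-uploading Circuits Without Sampling Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data re-uploading circuits can be rewritten as linear quantum models, in which all data are encoded before any trainable gate acts. Known exact rewritings enlarge the norm of the observable by a factor $1+\delta$, and their qubit count diverges as $\delta\to0$. This has been attributed to the no-programming theorem. We show that $\delta=0$ is attainable. For circuits of any width with $D$ Pauli encoding gates, one feature encoding on $D\log_2D+O(D)$ qubits reproduces the output distribution of every circuit exactly. When the $D$ angles are independent, this is optimal up to the $O(D)$ term, even for single-qubit circuits. Our measurement uses a classical description of the trainable gates, and we prove it efficient only for circuits of logarithmic width. Black-box access cannot suffice: for $D\ge2$ independent angles, a mapping that calls each trainable gate $N$ times needs $\Omega(D\log(1/\delta)/N)$ qubits. More generally, a family of output distributions has an exact finite-dimensional linear realization if and only if its positive semidefinite rank is finite. Hence every finite two-party quantum protocol with classical inputs, one classical output and no prior entanglement is simulated exactly by one finite quantum message.

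## I. Introduction

Parametrized quantum circuits can take in classical data in two ways. A *linear* model first prepares a feature state $\rho(x)$ and then measures a trainable observable [2, 3]. A *data re-uploading* model alternates encoding gates with trainable gates [4]. Jerbi *et al.* [1] showed that models of the second kind can be converted into models of the first. Their construction, based on gate teleportation, matches the expectation values of a circuit with $D$ encoding gates exactly. It uses $O(D\log(D/\delta))$ extra qubits and enlarges the norm of the observable by a factor $1+\delta$, for any chosen $\delta>0$.

The parameter $\delta$ marks a real difference between the two models. When $\delta>0$, they agree on average but not shot by shot. For example, the linear model may return a random answer where the original circuit is deterministic. The authors of [1] read this residual factor as a symptom of the no-programming theorem [5], which forbids storing a continuum of gates in a finite register and retrieving them perfectly.

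Other work points the same way. The memory needed to program a unitary diverges as the failure probability or the error vanishes [6–8]. The quasiprobability interpolation of Koczor, Morton and Benjamin [9] can be read as a mapping with $\frac D2\log_2(D/\delta)+O(D)$ bits, which also diverges. Most recently, Jing *et al.* [10] proved that exact reconstruction of expectation values from $k$ copies of a Choi state has optimal overhead $1+\Theta(1/k)$ in fixed dimension. To our knowledge, no general finite mapping with $\delta=0$ was known. The lower bound in [1] is $\Omega(D)$ qubits and does not involve $\delta$.

A related question arises for positive semidefinite (psd) factorizations. These correspond to one-way protocols that are correct in expectation, with outputs of unrestricted size [11]. When there is a single measurement, a factorization can be normalized into states and a POVM at no cost [12]. With many measurements, normalization is an additional constraint [13]. Reaching $\delta=0$ means satisfying it for a continuum of measurements at once.

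In this work, we construct a mapping with $\delta=0$ that preserves whole output distributions (Theorem 1). For $d$ features, its qubit count is within $6d$ of the optimum for sufficiently wide circuits (Theorem 2). We then characterize all models that have such a realization (Theorem 3). Finally, we identify what remains of the no-programming obstruction. It still excludes analytic encodings, quantum outputs and black-box use of the trainable gates. In the black-box setting, the qubit count of [1] is optimal up to a constant factor for $D\geq2$ independent angles and $\delta\le1/D$ (Theorem 4).

## II. Perfect linear realizations of data re-uploading models

We first fix the models and then explain the idea of the construction. All proofs are in the appendices. We write $\log$ for the base-2 logarithm. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ of a matrix are the operator, Hilbert–Schmidt and trace norms.

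### A. Models and mappings

An input is a point $x$ of the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Feature $i$ is uploaded $L_i\ge1$ times, and $D=\sum_iL_i$. A data re-uploading circuit on $n$ qubits prepares

$$|\psi_\theta(x)\rangle=V_D\,R_z(x_{i_D})\,V_{D-1}\cdots V_1\,R_z(x_{i_1})\,V_0|0^n\rangle. \tag{1}$$

Here $R_z(x)=e^{-ixZ/2}$ acts on the first qubit, and $\theta=(V_0,\dots,V_D)$ is a list of arbitrary unitaries. Global phases are ignored. As in [1], this form covers all Pauli-string rotations, and $x_i$ may stand for any function of the raw data. We say that the angles are *independent* when all $L_i=1$.

A *mapping* of dimension $Q$ for a class of circuits consists of states $\rho(x)$ on $\mathbb C^Q$, shared by the whole class, together with an observable $O'$ for each circuit and each observable $O$, such that

$$\operatorname{Tr}[\rho(x)O']=\langle\psi_\theta(x)|O|\psi_\theta(x)\rangle\quad\text{for all }x. \tag{2}$$

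The mapping has *overhead* $\delta$ if always $\|O'\|\le(1+\delta)\|O\|$. It is *perfect* if $\delta=0$.

Its cost is $\log Q$, the number of feature qubits. With one more qubit, $O'$ can be measured by a data-independent unitary followed by a weighted Pauli-$Z$ measurement. This is an explicit model in the sense of [1].

### B. The idea of the construction

Consider a circuit with outcomes 0 and 1. Suppose that a program state runs it with heralded success probability $8/9$, and that we answer 0 upon failure. Outcome 1 then appears with $8/9$ of its correct probability. We could repair this by multiplying its POVM element by $9/8$, provided that the result stays below the identity.

This is impossible if outcome 1 is certain for some input. We therefore store, in a separate register, the small cell of the torus that contains $x$. Within one cell, at least one of the two outcomes is far from certain. We boost that outcome and use the other as the default answer.

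The boosted element must stay below the identity on the whole feature space, and not only on the feature states. To arrange this, we *magnify* the displacement of $x$ from the centre of its cell before storing it. The decoder undoes the magnification, so it strongly contracts every direction except the one that represents the centre. Lemma A.1 makes this precise, with constants that do not depend on the number of outcomes.

### C. Perfect mapping

**Theorem 1.** *Fix $L_1,\dots,L_d$. There are pure feature states $\rho(x)$, which are product states across the $d$ features, of dimension*

$$Q=(15d)^d\prod_{i=1}^dL_i(L_i+2)$$

*with the following property. For every circuit (1), of any width and gate order, and every finite POVM $\{\Pi_a\}$ on its output, there is a POVM $\{E_a\}$ such that*

$$\operatorname{Tr}[\rho(x)E_a]=\langle\psi_\theta(x)|\Pi_a|\psi_\theta(x)\rangle\quad\text{for all }x\text{ and }a.$$

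If $O=\sum_a\lambda_a\Pi_a$ is a spectral decomposition, then $O'=\sum_a\lambda_aE_a$ satisfies (2) and $\|O'\|\le\|O\|$. The mapping is therefore perfect. Moreover, any procedure that uses the model through its measurement outcomes, including training with finitely many shots, behaves identically on the two models.

For independent angles the cost is $D\log(45D)$ qubits, and each angle is stored as one rounded value and one qutrit. In this case the measurement can be compiled and run at cost $\mathrm{poly}(D,2^n)$, using exact real arithmetic and arbitrary two-qubit gates (Appendix A.3).

### D. A matching lower bound

**Theorem 2.** *Fix $L_1,\dots,L_d$ and any gate order. Every perfect mapping, with pure or mixed feature states, satisfies*

*(i) $Q\ge d!\prod_iL_i$, if it covers all single-qubit circuits;*

*(ii) $Q\ge d!\prod_iL_i(L_i+1)$, if it covers all circuits on $n\ge D$ qubits.*

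Since $d!\ge(d/e)^d$, the bounds of Theorem 1 and Theorem 2(ii) differ by a factor of at most $(22.5e)^d<2^{6d}$. For independent angles and every width $n\ge1$, the optimal dimension satisfies

$$D!\;\le\;Q\;\le\;(45D)^D.$$

The optimal cost is thus $D\log D+O(D)$ qubits. This is twice the leading term that [9] achieves at fixed $\delta$, so a factor of two in qubits removes the overhead entirely.

Jerbi *et al.* observed that the kernels of their mappings approach a Kronecker delta. For perfect mappings, such concentration is forced. Let $|\cdot|_{\mathbb T}$ denote distance on the circle, and put

$$\operatorname{dist}(x,x')=\sum_iL_i\,|x_i-x_i'|_{\mathbb T}.$$

**Corollary 1.** *For a perfect mapping that covers all single-qubit circuits, $\operatorname{Tr}[\rho(x)\rho(x')]=0$ whenever $\operatorname{dist}(x,x')\ge\pi$. A kernel model $\sum_{m=1}^M\alpha_m\operatorname{Tr}[\rho(x)\rho(x^{(m)})]$ therefore vanishes outside a fraction $M/(d!\prod_iL_i)$ of the torus. If $D\ge2$, the encoding is not real-analytic.*

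In particular, for $D\ge2$ no fixed circuit of rotations by integer multiples of the $x_i$ prepares the feature states of a perfect mapping. This includes the teleportation encoding of [1].

## III. The scope of perfect mappings

### A. Which models have a perfect realization

The construction extends beyond Pauli encodings. Let $p(a|x,\theta)$ be a family of probability distributions. The indices $x$ and $\theta$ range over arbitrary sets, and for each $\theta$ there are finitely many outcomes $a$. The *psd rank* of the family is the least $r$ such that

$$p(a|x,\theta)=\operatorname{Tr}[A(x)B(a,\theta)]$$

for some psd $r\times r$ matrices $A(x)$ and $B(a,\theta)$. These matrices need not be normalized or bounded.

**Theorem 3.** *There are finite-dimensional states $\rho(x)$ and POVMs $\{E_{a,\theta}\}_a$ with $p(a|x,\theta)=\operatorname{Tr}[\rho(x)E_{a,\theta}]$ if and only if the psd rank $r$ is finite. In that case $O(r^2\log(2r))$ qubits suffice.*

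A re-uploading circuit is a conversation between a party holding $x$ and a party holding $\theta$. A linear model is a single message between them. Theorem 3 applies to every such conversation, and hence to arbitrary data-dependent unitaries or channels on finite registers.

**Corollary 2.** *Let Alice and Bob have classical inputs from arbitrary sets and no prior entanglement or shared randomness. Suppose that they exchange $m$ qubits according to a fixed schedule, after which Bob outputs one of finitely many values. Then one message of $O(m4^m)$ qubits from Alice to Bob reproduces the output distribution exactly, for all inputs.*

Earlier round elimination, due to Kremer [16] (see also [17]), sends a finite-precision classical description. That suffices to compute a function, but it only approximates a distribution. For exact simulation the message must in general be quantum, even if shared randomness is available [18]. An exponential loss is also unavoidable. Bob can read any one of Alice's $2^k$ bits with $k+1$ qubits of interaction, whereas an exact single message must encode all her inputs in orthogonal states.

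Re-uploading models compute Fourier series of bounded degree [19], so one might suspect that Theorem 1 follows from this fact alone. A theorem of Scheiderer [20] shows that it does not.

**Proposition 1.** *There is an $L$ such that no finite-dimensional encoding realizes, with observables of norm at most 1, all real trigonometric polynomials $f(x_1,x_2)$ with $|f|\le1$ and degree at most $L$ in each variable.*

### B. What remains of no-programming

Our decoder knows both the input state of the circuit and its final measurement. Knowledge of the input state alone is not enough, even for one gate.

**Proposition 2.** *Let $\mathcal X\subseteq\mathbb T$, and let $\rho(x)$, $x\in\mathcal X$, be states on $\mathbb C^Q$. Suppose that for every $\vartheta\in(0,\pi/4)$ some channel maps each $\rho(x)$ exactly to $\cos\vartheta|0\rangle+e^{ix}\sin\vartheta|1\rangle$. Then $|\mathcal X|\le Q^2$.*

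Thus every measurement on the output state can be programmed perfectly, while the state itself cannot.

Our decoder also uses a description of the trainable gates. Call a mapping *$N$-call* if $O'$ is measured by a fixed circuit, with any amount of workspace, that depends on $\theta$ only through at most $N$ calls to each $V_\ell$. Inverse and controlled calls are allowed and are counted. The teleportation mapping of [1] is 1-call.

**Theorem 4.** *Consider $D\ge2$ independent angles, $N\ge1$ and $0<\delta\le1$.*

*(i) Every $N$-call mapping with overhead $\delta$, even one that covers only single-qubit circuits, has*

$$\log Q\ge\Big\lfloor\frac D2\Big\rfloor\Big(\frac{\log(1/\delta)}{28N}-\frac32\Big).$$

*In particular, no finite-dimensional $N$-call mapping is perfect.*

*(ii) For circuits of any width, there is an $N$-call mapping with overhead $\delta$ and*

$$\log Q\le D\Big(\frac{\log(1/\delta)}N+\log(ND)+2\Big).$$

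Combined with the $\Omega(D)$ bound of [1, Corollary 1], part (i) gives $\log Q=\Omega(D\log(1/\delta)/N)$. By part (ii), this is tight whenever $\delta\le(ND)^{-N}$. For $N=1$ and $\delta\le1/D$, it matches the cost $O(D\log(D/\delta))$ of [1].

The proof of (i) continues the trainable gates to complex parameters. Two uses of a rotation cannot perfectly distinguish nearby angles when the surrounding gates are unitary, but they can when those gates are merely invertible. An observable that depends polynomially on the gates inherits this ability. Feature states of nearby inputs must then be almost orthogonal.

## IV. Conclusion

Data re-uploading models and finite-dimensional linear models are equivalent at the level of single measurement outcomes. For $D$ independent Pauli angles, the price of this equivalence is $D\log D+O(D)$ feature qubits, and the leading constant is optimal. The divergence of earlier mappings as $\delta\to0$ is unavoidable under black-box access to the trainable gates, and it disappears without that restriction. For general families of output distributions, finite psd rank is exactly the condition for a perfect realization.

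## V. Discussion

Our upper bounds concern the size of the feature register. We have not shown that the perfect measurement is efficient for wide circuits, and Theorem 4 excludes every black-box implementation with a bounded number of calls. Whether a gate-level description permits an efficient perfect measurement remains open.

Two quantitative questions also remain. The first is how the optimal cost grows towards $D\log D$ as $\delta$ decreases to zero. The second is whether Theorem 2(ii) holds, up to a factor $2^{O(d)}$, for single-qubit circuits with repeated features.

## Appendix A: The perfect mapping

### 1. Completing a decoder to a measurement

The following lemma applies to a linear decoder $T$ whose norm exceeds 1, and which therefore cannot be applied physically.

**Lemma A.1.** *Let $e$ and $\phi$ be unit vectors, and let*

$$T=\sqrt{9/8}\,\big(|\phi\rangle\langle e|+S\big),\qquad Se=0,\qquad\|S\|_2\le\tfrac13.$$

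*For every finite POVM $\{\Pi_a\}$ on the output space of $T$, there is a probability vector $(q_a)$ such that*

$$E_a=T^\dagger\Pi_aT+q_a(I-T^\dagger T) \tag{A1}$$

*is a POVM. If $\|u\|=\|Tu\|=1$, then $\langle u|E_a|u\rangle=\langle Tu|\Pi_a|Tu\rangle$.*

*Proof.* The last claim and the identity $\sum_aE_a=I$ hold for every probability vector. It remains to choose one that makes each $E_a$ positive. Put

$$r_a=\|\Pi_a^{1/2}\phi\|,\qquad s_a=\|\Pi_a^{1/2}S\|_2,\qquad b_a=\max(r_a-s_a,0).$$

Then $\sum_ar_a^2=1$, $\sum_as_a^2\le1/9$ and $r_a\le b_a+s_a$. The triangle inequality gives $\sum_ab_a^2\ge4/9$. Define

$$q_a=\frac{b_a^2}{\sum_{a'}b_{a'}^2}\le\frac94b_a^2.$$

Take any vector $w=\alpha e+y$ with $y\perp e$, and write $A=|\alpha|$ and $B=\|y\|$. Then

$$\|Tw\|^2-\|w\|^2\le\frac98\Big(A+\frac B3\Big)^2-A^2-B^2=\frac{(A-B)(A+7B)}8. \tag{A2}$$

If $B\ge A$, the right side is nonpositive. Both terms of (A1) then have nonnegative expectation in $w$.

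If $B<A$, then

$$\|\Pi_a^{1/2}Tw\|\ge\sqrt{9/8}\,\max(Ar_a-Bs_a,0)\ge\sqrt{9/8}\,Ab_a.$$

The right side of (A2) is at most $2A^2/7$, its value at $B=3A/7$. Hence

$$\langle w|E_a|w\rangle\ge\Big(\frac98-\frac94\cdot\frac27\Big)A^2b_a^2\ge0.\qquad\square$$

### 2. Proof of Theorem 1

*Encoding.* Set

$$K_i=15dL_i,\qquad\Lambda_i=\sqrt{10dL_i},\qquad\gamma=(9/8)^{1/d}.$$

Write $x_i=2\pi k_i/K_i+t_i$ modulo $2\pi$, with $k_i\in\{0,\dots,K_i-1\}$ and $|t_i|\le\pi/K_i$. Define the unnormalized vector

$$v_i=\cos(t_i/2)|0\rangle+\Lambda_i\sin(t_i/2)|1\rangle.$$

Since $\pi^2/90<1/9<\ln(9/8)$, we have

$$\|v_i\|^{2L_i}\le\exp\big(L_i\Lambda_i^2t_i^2/4\big)\le\exp\big(\pi^2/(90d)\big)\le\gamma.$$

We can therefore choose $\beta_i\ge0$ so that

$$u_i=\gamma^{-1/2}v_i^{\otimes L_i}+\beta_i|\bot\rangle$$

is a unit vector, where $|\bot\rangle$ is one extra basis state. (Such padding is also used in [11].) This vector lies in $\mathrm{Sym}^{L_i}(\mathbb C^2)\oplus\mathbb C|\bot\rangle$, which has dimension $L_i+2$.

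The feature state is $|k\rangle\otimes u$, with $k=(k_1,\dots,k_d)$ and $u=\bigotimes_iu_i$. Its dimension is $\prod_iK_i(L_i+2)$, as claimed.

*Decoding.* Fix the circuit and the value of $k$. Up to a sign,

$$R_z(x_i)=R_z(2\pi k_i/K_i)\big[\cos(t_i/2)\,I+\sin(t_i/2)\,(-iZ)\big]. \tag{A3}$$

For $z\in\{0,1\}^D$, let $\phi_z$ be the output of the circuit at the grid point $k$, with an extra gate $-iZ$ inserted at each encoding gate $\ell$ for which $z_\ell=1$. Each $\phi_z$ is a unit vector.

Match the $L_i$ tensor factors of $v_i^{\otimes L_i}$ with the $L_i$ gates that upload $x_i$. On the space $\bigotimes_i\big((\mathbb C^2)^{\otimes L_i}\oplus\mathbb C|\bot\rangle\big)$, define

$$T|z\rangle=\sqrt{9/8}\;\Big(\prod_{\ell=1}^D\Lambda_{i_\ell}^{-z_\ell}\Big)\phi_z,$$

and let $T$ annihilate every basis state that contains $\bot$. In $Tu$, the factors $\Lambda_i$ cancel, and so do $\sqrt{9/8}$ and $\gamma^{-d/2}$. What is left is the expansion of (1) by (A3). Thus $Tu=\pm\psi_\theta(x)$ for every $x$ with label $k$.

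The map $T$ has the form required by Lemma A.1, with $e=|0^D\rangle$, $\phi=\phi_{0^D}$ and

$$\|S\|_2^2=\prod_i(1+\Lambda_i^{-2})^{L_i}-1\le e^{1/10}-1<\frac19.$$

Restricting $T$ to $\bigotimes_i(\mathrm{Sym}^{L_i}(\mathbb C^2)\oplus\mathbb C|\bot\rangle)$ keeps $e$ in the domain and does not increase $\|S\|_2$. The lemma gives a POVM $\{E_a^{(k)}\}$ with the correct statistics for all $x$ with label $k$. Take $E_a=\sum_k|k\rangle\langle k|\otimes E_a^{(k)}$. $\square$

### 3. Implementation for narrow circuits

Let the angles be independent and numbered in gate order, and let $\{\Pi_a\}$ be the computational basis measurement. Write $K$ and $\Lambda$ for the common values of $K_i$ and $\Lambda_i$.

First measure $k$. Then $T=T_D$, where $T_0=V_0|0^n\rangle$ and $T_\ell=B_\ell(T_{\ell-1}\otimes I_3)$, with

$$B_\ell(\xi\otimes|z\rangle)=\sqrt\gamma\,V_\ell R_z(2\pi k_\ell/K)(-iZ/\Lambda)^z\xi\quad(z=0,1),\qquad B_\ell(\xi\otimes|\bot\rangle)=0.$$

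Start from $M_0=T_0$ and $W_0=1$. Gram–Schmidt orthogonalization gives $B_\ell(M_{\ell-1}\otimes I_3)=M_\ell C_\ell$, where $C_\ell$ has at most $2^n$ rows and these rows are orthonormal. Put $W_\ell=C_\ell(W_{\ell-1}\otimes I_3)$.

By induction, $T=MW$ with $M=M_D$, $W=W_D$ and $WW^\dagger=I$. Equation (A1) becomes

$$E_a=W^\dagger F_aW+q_a(I-W^\dagger W),\qquad F_a=M^\dagger\Pi_aM+q_a(I-M^\dagger M).$$

The operators $F_a=WE_aW^\dagger$ form a POVM in dimension at most $2^n$.

To measure $\{E_a\}$, absorb the qutrits one at a time by applying the partial isometries $C_\ell$ as heralded operations. If one fails, sample $a$ from $q$. Otherwise, measure $\{F_a\}$. The vector $q$ is computed from the $r_a$ and from $s_a^2=\frac89\operatorname{Tr}[\Pi_aMM^\dagger]-r_a^2$. All matrices that must be computed or applied have size $2^{O(n)}$, so the total cost is $\mathrm{poly}(D,2^n)$.

## Appendix B: Lower bounds for perfect mappings

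The next lemma is a version of the perfect discrimination of unitaries [14, 15], for a sequence of different rotations.

**Lemma B.1.** *If $\operatorname{dist}(x,x')\ge\pi$, then some single-qubit circuit with the given gate order outputs $|0\rangle$ on $x$ and $|1\rangle$ on $x'$.*

*Proof.* Let $\Delta_\ell\in[-\pi,\pi]$ represent $x'_{i_\ell}-x_{i_\ell}$. Choose $\tau_\ell\in[0,|\Delta_\ell|]$ with $\sum_\ell\tau_\ell=\pi$, and put $\omega_\ell=\tau_1+\dots+\tau_\ell$. We show by induction that the two Bloch vectors can be made to have angle $\omega_\ell$ after encoding gate $\ell$.

Let $R$ be the rotation by $\Delta_\ell$ about the $z$-axis. As a unit vector $b'$ moves from the pole to the equator, its angle with $Rb'$ moves continuously from 0 to $|\Delta_\ell|$. Choose $b'$ so that this angle is $\tau_\ell$. On a great circle through $b'$ and $Rb'$, choose $b$ at angle $\omega_{\ell-1}$ from $b'$, on the side opposite to $Rb'$. Since $\omega_\ell\le\pi$, the angle between $b$ and $Rb'$ is $\omega_\ell$.

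The current pair of Bloch vectors has the same angle as $(b,b')$, so some $V_{\ell-1}$ rotates it to $(b,b')$. The encoding gate then produces $(b,Rb')$, up to a common rotation. After gate $D$ the vectors are antipodal, and $V_D$ moves them to the poles. $\square$

Apply a perfect mapping to this circuit with $O=Z$. The resulting $O'$ has norm at most 1, expectation $+1$ in $\rho(x)$ and expectation $-1$ in $\rho(x')$. The two states are therefore supported in different eigenspaces of $O'$:

$$\operatorname{dist}(x,x')\ge\pi\quad\Longrightarrow\quad\operatorname{supp}\rho(x)\perp\operatorname{supp}\rho(x'). \tag{B1}$$

*Proof of Theorem 2.* A closed ball of radius $\pi$ for $\operatorname{dist}$ is the image in $\mathbb T^d$ of $\{t\in\mathbb R^d:\sum_iL_i|t_i|\le\pi\}$, up to translation. It therefore covers at most a fraction $1/(d!\prod_iL_i)$ of the torus.

Let $\mathcal C$ be a maximal set of points with pairwise distances strictly greater than $\pi$. It is finite by compactness. By maximality, the closed balls of radius $\pi$ around its points cover the torus. Hence $|\mathcal C|\ge d!\prod_iL_i$, and (B1) proves (i).

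For (ii), choose neighbourhoods of the points of $\mathcal C$ so small that different neighbourhoods are still at distance greater than $\pi$. Inside one of them, choose a grid

$$x^{(j)}=(t_{1,j_1},\dots,t_{d,j_d}),\qquad0\le j_i\le L_i,$$

where $t_{i,0},\dots,t_{i,L_i}$ are distinct for each $i$.

With $n\ge D$ qubits, swaps inside the $V_\ell$ let each encoding gate act on its own qubit, prepared in $|+\rangle$. Projecting such a qubit onto $R_z(t)|-\rangle$ succeeds with probability $\sin^2((x_i-t)/2)$. So for every $j$, some circuit has a projective outcome with probability

$$p_j(x)=\prod_{i=1}^d\ \prod_{l\ne j_i}\sin^2\frac{x_i-t_{i,l}}2.$$

Note that $p_j(x^{(j')})\ne0$ exactly when $j'=j$. Applying the mapping to the corresponding $\pm1$-valued observable gives $E_j=(I+O')/2\succeq0$ with $\operatorname{Tr}[\rho(x)E_j]=p_j(x)$.

It follows that $E_j$ annihilates the support of $\rho(x^{(j')})$ for all $j'\ne j$. On the other hand, some $w_j$ in the support of $\rho(x^{(j)})$ has $E_jw_j\ne0$. The $\prod_i(L_i+1)$ vectors $w_j$ are therefore linearly independent. By (B1), vectors from different neighbourhoods are orthogonal. Thus $Q\ge|\mathcal C|\prod_i(L_i+1)$. $\square$

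*Proof of Corollary 1.* The first two claims follow from (B1) and the volume bound above. If $D\ge2$, the open set $\{x:\operatorname{dist}(0,x)>\pi\}$ contains $(\pi,\dots,\pi)$. The function $\operatorname{Tr}[\rho(0)\rho(x)]$ vanishes on this set and is positive at $x=0$, so it is not real-analytic. $\square$

## Appendix C: General models

**Lemma C.1.** *Let $g(x)\in\mathbb C^s$, and let $M_\theta$ be linear maps such that $\psi_\theta(x)=M_\theta g(x)$ is a unit vector for all $x$ and $\theta$. Then an encoding of dimension at most $(s+2)(18s+1)^{2s}$ reproduces the statistics of every finite POVM on every $\psi_\theta(x)$.*

*Proof.* The seminorm $\nu(v)=\sup_\theta\|M_\theta v\|$ is finite on the span of the $g(x)$. Restrict to this span and take the quotient by the kernel of $\nu$. This can only decrease $s$, so we may assume that $\nu$ is a norm on $\mathbb C^s$, with $\nu(g(x))=1$.

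By Auerbach's lemma, there is a basis $e_1,\dots,e_s$ with $\nu(e_j)=1$ in which every coordinate of a vector $v$ has modulus at most $\nu(v)$.

Put $\eta=1/(9s)$, and choose a maximal $\eta$-separated subset $\{g(x_k)\}$ of the vectors $g(x)$. A volume comparison in real dimension $2s$ bounds its size by $(1+2/\eta)^{2s}=(18s+1)^{2s}$. For each $x$ there is a $k$ with

$$g(x)=g(x_k)+\sum_jt_je_j,\qquad|t_j|\le\eta.$$

Encode $x$ as $|k\rangle\otimes u$, where

$$u=\sqrt{8/9}\,\Big(|0\rangle+3\sqrt s\sum_{j=1}^st_j|j\rangle\Big)+\beta|\bot\rangle.$$

A normalizing $\beta$ exists because $1+9s^2\eta^2=10/9\le9/8$. Define

$$T|0\rangle=\sqrt{9/8}\,\psi_\theta(x_k),\qquad T|j\rangle=\sqrt{9/8}\,\frac{M_\theta e_j}{3\sqrt s},\qquad T|\bot\rangle=0.$$

Then $Tu=\psi_\theta(x)$, and $T$ has the form of Lemma A.1 with $\|S\|_2^2\le s/(9s)=1/9$. Apply that lemma for each $k$. $\square$

*Proof of Theorem 3.* States and POVMs form a psd factorization, which proves necessity. Conversely, take $g(x)=A(x)^{1/2}\in\mathbb C^{r\times r}$ and

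$$M_\theta G=\bigoplus_aB(a,\theta)^{1/2}G,$$

with the Hilbert–Schmidt norm on each summand. Summand $a$ of $M_\theta g(x)$ has squared norm $p(a|x,\theta)$, so $M_\theta g(x)$ is a unit vector. Apply Lemma C.1 with $s=r^2$, measuring the projections onto the summands. $\square$

*Proof of Corollary 2.* We use the Yao–Kremer decomposition [16]. Purify all local operations, and expand each transmitted qubit in the computational basis. Each transmission doubles the number of product terms. The final state is therefore

$$\sum_{z\in\{0,1\}^m}\alpha_z(x)\otimes\beta_z(\theta),$$

where $x$ and $\theta$ are the inputs of Alice and Bob. If Bob measures $\{\Pi_a\}$, then

$$p(a|x,\theta)=\sum_{z,z'}\langle\alpha_{z'}|\alpha_z\rangle\,\langle\beta_{z'}|\Pi_a|\beta_z\rangle.$$

This is a psd factorization of size $2^m$, so Theorem 3 applies. $\square$

*Proof of Proposition 1.* A spectrahedral shadow is a linear image of an affine section of a psd cone. Such sets are closed under affine preimages and under passing to the dual cone. Scheiderer [20] proved that for every semialgebraic set $\Sigma$ of dimension at least two, there is a polynomial map $\varphi$ such that the closed convex hull of $\varphi(\Sigma)$ is not a spectrahedral shadow.

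Take $\Sigma=\{(\cos x_1,\sin x_1,\cos x_2,\sin x_2)\}$ and $L=\deg\varphi$, and regard $\varphi$ as a function of $x$. Suppose that an encoding $\rho$ as in the proposition exists.

Let $g=c_0+c\cdot\varphi$ be nonnegative and not identically zero. Realizing $2g/\max g-1$ with an observable of norm at most 1 shows that $g=\operatorname{Tr}[\rho(\cdot)E]$ for some $E\succeq0$. Hence the cone $\mathcal P=\{(c_0,c):c_0+c\cdot\varphi\ge0\}$ is the projection of

$$\{(c_0,c,E):E\succeq0,\ \ c_0+c\cdot\varphi(x)=\operatorname{Tr}[\rho(x)E]\text{ for all }x\}.$$

The equalities define a linear subspace, so $\mathcal P$ is a spectrahedral shadow. The closed convex hull of $\varphi(\Sigma)$ equals $\{y:(1,y)\in\mathcal P^*\}$, so it is one too. This is a contradiction. $\square$

## Appendix D: No-programming bounds

### 1. Proof of Proposition 2

Write $\psi_\vartheta(x)$ for the target vector, and choose a unit vector $P_x$ in the support of $\rho(x)$. Since the target is pure, the channel also maps $P_x$ to it. A Stinespring isometry of the channel therefore satisfies

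$$W_\vartheta P_x=\psi_\vartheta(x)\otimes j_\vartheta(x).$$

Fix $x_0\in\mathcal X$, and put $\kappa(x)=\langle P_{x_0}|P_x\rangle$ and $\lambda=\tan^2\vartheta$. Since $W_\vartheta$ preserves inner products,

$$\frac{\kappa(x)}{1+\lambda e^{i(x-x_0)}}=\cos^2\!\vartheta\,\langle j_\vartheta(x_0)|j_\vartheta(x)\rangle=\cos\vartheta\,\big(\langle0|\otimes\langle j_\vartheta(x_0)|\big)W_\vartheta P_x.$$

So for every $\lambda\in(0,1)$, the left side belongs to the space of functions $x\mapsto\langle w|P_x\rangle$. This space has dimension at most $Q$.

Suppose that $\kappa$ is nonzero at $Q+1$ points. Evaluating at these points for $Q+1$ distinct values of $\lambda$ gives a Cauchy matrix with rescaled rows and columns. Such a matrix is nonsingular, which is a contradiction.

Thus each $P_{x_0}$ is nonorthogonal to at most $Q$ of the $P_x$. Choose at most $Q$ of these vectors that span all the others. Every $P_x$ is nonorthogonal to one of them, so $|\mathcal X|\le Q^2$. $\square$

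### 2. Proof of Theorem 4(i)

Take $n=1$, $O=Z$ and $V_\ell\in\mathrm{SU}(2)$. As in the polynomial method for query algorithms, the entries of $O'$ are polynomials in the entries of the $V_\ell$ and $V_\ell^\dagger$. For each $\ell$, their total degree in the entries of $V_\ell$ and $V_\ell^\dagger$ is at most $2N$. Replacing $V_\ell^\dagger$ by $V_\ell^{-1}$ extends $O'$ to invertible matrices. This is the only property of $N$-call mappings that we use.

Let $K=\lfloor\delta^{-1/(14N)}\rfloor$. The claim is trivial if $K<2$, so assume $K\ge2$.

Split the gates into $\lfloor D/2\rfloor$ consecutive pairs, and fix the angle of any leftover gate. Give both gates of a pair the same angle, drawn uniformly from the $K$ multiples of $2\pi/K$, independently for each pair. Fix one pair, and let $\sigma_y$ be the average feature state conditioned on its angle being $y$. We first bound the fidelity of $\sigma_y$ and $\sigma_{y'}$ for $y\ne y'$.

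*Two families of circuits.* Put $h=(y'-y)/2$, $\mu=(y+y')/2$, $G(\alpha)=e^{i\alpha Y/2}$ and $J=-iX$. For parameters $\alpha$ and $\beta$, define

$$U=R_z(-\mu)G(\alpha),\qquad W_y=R_z(y)G(\beta)R_z(y).$$

Choose the trainable gates before, between and after the two gates of the pair to be

$$\big(U,\ G(\beta),\ U^{-1}W_y^{-1}\big)\qquad\text{or}\qquad\big(U,\ G(\beta),\ JU^{-1}W_{y'}^{-1}\big). \tag{D1}$$

Set all other trainable gates to the identity. Let $A(\alpha,\beta)$ and $A'(\alpha,\beta)$ be the values of $O'/(1+\delta)$ for these two families.

Let $\alpha$ and $\beta$ be real. On angle $y$, the first block implements the identity. On angle $y'$, the second implements $J$. The remaining encoding gates then act on computational basis states. The model values are therefore $+1$ and $-1$ respectively, whatever the other angles are.

Since $A$ is Hermitian with $\|A\|\le1$, we have $(I-A)^2\preceq2(I-A)$. Also $\operatorname{Tr}[\sigma_y(I-A)]=\delta/(1+\delta)$. The same reasoning applies to $I+A'$. For all real $\alpha$ and $\beta$, we obtain

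$$\|(I-A)\sqrt{\sigma_y}\|_2\le\sqrt{2\delta},\qquad\|\sqrt{\sigma_{y'}}(I+A')\|_2\le\sqrt{2\delta}. \tag{D2}$$

*The families meet at a complex point.* Using $G(\beta)^{-1}ZG(\beta)=\cos\beta\,Z+\sin\beta\,X$, direct multiplication gives $W_y^{-1}W_{y'}=R_z(-\mu)\,\Gamma\,R_z(\mu)$, where

$$\Gamma=(\cos^2h-\sin^2h\cos\beta)\,I-i\sin h\cos h\,(1+\cos\beta)\,Z-i\sin h\sin\beta\,X.$$

Choose $\beta_*\in\mathbb C$ with $\cos\beta_*=\cot^2h$. At this value,

$$\Gamma=-i(\cot h\,Z+\sin h\sin\beta_*\,X),\qquad\cot^2h+\sin^2h\sin^2\beta_*=1.$$

We can thus choose $\alpha_*\in\mathbb C$ with $\sin\alpha_*=\cot h$ and $\cos\alpha_*=\sin h\sin\beta_*$. Since $G(\alpha)XG(\alpha)^{-1}=\cos\alpha\,X+\sin\alpha\,Z$, we get

$$W_y^{-1}W_{y'}=UJU^{-1}\quad\text{at }(\alpha_*,\beta_*).$$

The two triples in (D1) coincide at this point. Hence $A$ and $A'$ take a common value $A_*$ there.

*Continuation.* Both $\sin\alpha_*$ and $\cos\beta_*$ are real. If such a value has modulus at most 1, the angle is real. Otherwise, its modulus is the hyperbolic cosine of the imaginary part of the angle. Therefore

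$$e^{|\operatorname{Im}\alpha_*|}\le\frac2{|\sin h|},\qquad e^{|\operatorname{Im}\beta_*|}\le\frac2{\sin^2h}.$$

Each of $\alpha$ and $\beta$ occurs in two gates of a triple, with frequencies $\pm1/2$. The matrices in (D2) are thus Laurent polynomials in $e^{i\alpha/2}$ and $e^{i\beta/2}$, of degree at most $4N$ in each.

Apply the maximum principle in each variable. At $(\alpha_*,\beta_*)$, the bounds (D2) then hold with an extra factor

$$e^{2N(|\operatorname{Im}\alpha_*|+|\operatorname{Im}\beta_*|)}\le\Big(\frac4{|\sin h|^3}\Big)^{2N}\le\frac{K^{6N}}4,$$

where we used $|\sin h|\ge2/K$. Now write

$$2\sqrt{\sigma_{y'}}\sqrt{\sigma_y}=\sqrt{\sigma_{y'}}(I+A_*)\sqrt{\sigma_y}+\sqrt{\sigma_{y'}}(I-A_*)\sqrt{\sigma_y}.$$

The inequality $\|BC\|_1\le\|B\|_2\|C\|_2$ gives

$$\|\sqrt{\sigma_{y'}}\sqrt{\sigma_y}\|_1\le\frac{\sqrt{2\delta}}4K^{6N}. \tag{D3}$$

*Counting information.* Barnum and Knill [21] showed that $K$ equiprobable states can be identified with error probability at most $\frac1K\sum_{y\ne y'}\|\sqrt{\sigma_{y'}}\sqrt{\sigma_y}\|_1$. By (D3) and the choice of $K$, this is at most

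$$\frac{\sqrt2}4K^{7N}\sqrt\delta<\frac12.$$

By Fano's inequality, the feature register has mutual information at least $\frac12\log K-1$ with the angle of each pair. These angles are independent, so the chain rule shows that the information about all of them is at least the sum of these terms. That information is at most $\log Q$. Finally, $K\ge\frac12\delta^{-1/(14N)}$ gives the stated bound.

A perfect mapping has overhead $\delta$ for every $\delta>0$, so it would need unbounded $Q$. $\square$

### 3. Proof of Theorem 4(ii)

We use the gadget of [1, 6]. From the program $\bigotimes_{j=0}^{b-1}R_z(2^jx)|+\rangle$, it applies $R_z(x)$ with heralded success probability exactly $1-2^{-b}$, for every $x$ and every input state. Choose

$$b=\big\lceil\log D+\log(2/\delta)/N\big\rceil.$$

Run the whole circuit $N$ times with fresh programs. The probability $p_{\rm fail}$ that no run succeeds is independent of $x$ and $\theta$, and

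$$p_{\rm fail}\le(D2^{-b})^N\le\delta/2.$$

Output the measured value of $O$ from the first successful run, divided by $1-p_{\rm fail}$. Output 0 if no run succeeds. This satisfies (2) with overhead at most $\delta$, and it calls each $V_\ell$ exactly $N$ times.

It remains to compress the $N$ programs of each gate. Up to a common factor, each computational basis state of these programs has amplitude $e^{iwx}$, for an integer weight $w\in\{0,\dots,N(2^b-1)\}$. Their joint state thus lies in the span of the uniform superpositions of basis states of equal weight. This subspace is independent of $x$ and has dimension at most $N2^b$.

We store only this subspace, and the decoder begins by embedding it isometrically. Hence

$$\log Q\le D(b+\log N)\le D\Big(\frac{\log(1/\delta)}N+\log(ND)+2\Big).\qquad\square$$
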